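# How Often Is a Hyper-GP Sample a Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Optimisation searches along functions sampled from a Gaussian process whose covariance is a hyperkernel (a Hyper-GP), and repairs them if they are indefinite. We ask how often no repair is needed. For the harmonic hyperkernel with parameter $\lambda\in(0,1)$ over an arbitrary base kernel, we determine exactly when a sample is positive definite with non-zero probability. This holds for every $\lambda$ with a Matérn base and for none with a Squared Exponential base. For every Matérn smoothness and input dimension, we then find the exponent with which the probability vanishes as $\lambda\to1$. For the Matérn-3/2 hyperkernel in dimension $d\ge2$, it is the persistence exponent of the heat equation in dimension $2d-2$. In the plane, the probability is $(1-\lambda)^{3/16+o(1)}$. Finally, on a bounded domain every Matérn sample is almost surely, up to sign, conditionally positive definite. We find the growth rate of its number of wrong-signed eigenvalues.

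## 1 Introduction

Hyperkernels (Ong et al., 2005) turn the choice of a kernel into a search over a function space. Anjanapura Venkatesh et al. (2021) carry out this search with Kernel Functional Optimisation (KFO), drawing the search directions from a Hyper-GP with the Matérn harmonic hyperkernel. A sample need not be positive definite, so they clip either its expansion coefficients or the spectrum of its Gram matrix. This leaves open whether the prior gives any mass to valid kernels, and how much of a sample survives clipping.

Earlier work treats definiteness mostly as a deterministic constraint. Ong et al. (2005) guarantee it through non-negative coefficients, while Liu et al. (2021) allow indefinite solutions and prove learning rates. In spatial statistics, admissible negative weights are known for certain finite combinations of covariances (Gregori et al., 2008; Peron et al., 2018). Giraud and Peschanski (2015) test random finite expansions numerically for Fourier-positivity. We know of no earlier result on the probability that a Hyper-GP sample is positive definite, even one deciding whether it is zero.

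Our contributions are:

- a necessary and sufficient condition for this probability to be non-zero, on any input set (Theorem 1);
- its decay exponent for all Matérn harmonic hyperkernels (Theorem 2);
- the finiteness and growth rate of the number of wrong-signed eigenvalues (Theorem 3).

Theorem 2 rests on a connection with random polynomials having no real zeros. From that literature we borrow the division into a stationary range and negligible end ranges (Dembo et al., 2002), a continuity theorem (Dembo and Mukherjee, 2015), and the constant $3/16$ (Poplavskyi and Schehr, 2018; FitzGerald et al., 2022).

## 2 Background

### 2.1 Harmonic Hyperkernels and Hyper-GPs

We write $Q\succeq0$, and call $Q$ positive definite, if all its Gram matrices on the input set $\mathcal X$ are positive semi-definite. For a base kernel $k\succeq0$ with $0\le k\le1$, the harmonic hyperkernel is

$$\kappa(\mathbf x,\mathbf x',\mathbf x'',\mathbf x''')=\frac{1-\lambda}{1-\lambda\,k(\mathbf x,\mathbf x')\,k(\mathbf x'',\mathbf x''')}.$$

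Set $\rho=\sqrt\lambda$ and $N=1/(1-\lambda)$. Up to the factor $\sqrt{1-\lambda}$, a sample from $\mathcal{GP}(0,\kappa)$ is

$$K=\sum_{n\ge0}\rho^n\xi_nk^n,\qquad \xi_n\text{ i.i.d. }\mathcal N(0,1),$$

where powers are pointwise. We study $p(\lambda)=\mathcal P(K\succeq0)$.

Let $r=\|\mathbf x-\mathbf x'\|$. After rescaling $\mathcal X\subseteq\mathbb R^d$ to absorb the lengthscale, the Matérn kernel of smoothness $\nu>0$ is

$$k=\mathbb E\,e^{-Tr^2},\qquad T\text{ having density }q(t)=t^{-\nu-1}e^{-1/t}/\Gamma(\nu).$$

KFO uses $\nu=3/2$. We put $\alpha=\min(\nu,1)$ and let $S_n=T_1+\dots+T_n$ be a sum of independent copies of $T$. Thus $k^n=\mathbb E\,e^{-S_nr^2}$.

### 2.2 Persistence Exponents

Let $X_\infty$ be a continuous, centred, unit-variance stationary Gaussian process with correlation $A\ge0$. By Slepian's inequality,

$$\vartheta(z)=-\lim_{M\to\infty}M^{-1}\log\mathcal P\big(X_\infty>-z\text{ on }[0,M]\big)$$

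exists and is finite for each real $z$. Gaussian log-concavity makes $\vartheta$ convex, hence continuous. The *persistence exponent* is $\theta(A)=\vartheta(0)$. We use three published facts.

**(F1)** If $A$ is integrable, then $\theta(A)>0$ (Feldheim and Feldheim, 2015).

**(F2)** Let $X_j$ be centred unit-variance Gaussian processes whose correlations lie in $[0,Ce^{-c|s-t|}]$ on intervals $I_j$, where $|I_j|\to\infty$. Suppose that $X_j(t_j+\cdot)\to X_\infty$ in law in $C[0,M]$, for all $M$ and all choices $t_j\in I_j$. Then $|I_j|^{-1}\log\mathcal P(X_j>0\text{ on }I_j)\to-\theta(A)$. This is Theorem 1.6 and Remark 1.7 of Dembo and Mukherjee (2015). Their conditions (1.15)–(1.17) follow respectively from the correlation bound, the continuity of $\vartheta$, and the convergence in law.

**(F3)** The persistence exponent of the $m$-dimensional heat equation started from white noise is $\theta(\operatorname{sech}^{m/2}(\cdot/2))$. It is asymptotic to a positive multiple of $\sqrt m$ (Dembo and Mukherjee, 2015). For $m=2$ it equals $3/16$ (Poplavskyi and Schehr, 2018; FitzGerald et al., 2022).

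## 3 Theoretical Analysis

All proofs are in the Appendix.

### 3.1 When Valid Samples Exist

Let $k_{\le m}=1+k+\dots+k^m$. With $\inf\emptyset=\infty$, define

$$a_{n,m}=\inf\{a\ge0:k^n\preceq a\,k_{\le m}\},\qquad R(k)=\inf_m\limsup_{n\to\infty}a_{n,m}^{1/n}.$$

**Proposition 1:** *Let $\mathcal X\subseteq\mathbb R^d$ have non-empty interior.*

1. *Every Matérn kernel satisfies $k^n\preceq n^{\nu+2}k$ for $n\ge1$, and $R(k)=1$.*
2. *The Squared Exponential (SE) kernel has $R(k)=\infty$.*
3. *For $\beta>0$, the kernel $\exp(\beta-\beta\sqrt{1+r^2})$ has $R(k)=e^\beta$.*

**Theorem 1:** *For any base kernel on any set, $p(\lambda)>0$ if and only if $\lambda R(k)^2<1$.*

SE samples are therefore almost never valid kernels. The third example has a phase transition at $\lambda=e^{-2\beta}$, with probability zero at the critical point. For Matérn kernels, Proposition 1 gives a bound independent of the dimension, domain and lengthscale:

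$$p(\lambda)\ge\tfrac12\,\mathcal P\Big(\rho\xi_1\ge\sum_{n\ge2}n^{\nu+2}\rho^n|\xi_n|\Big)>0.$$

### 3.2 Probability of a Valid Matérn Sample

For $x>0$ and $\tau\in\mathbb R$, define

$$G(x)=\pi^{-d/2}\int_{\mathbb R^d}e^{-x\|\mathbf y\|^{2\alpha}}\cos(2y_1)\,d\mathbf y,\qquad A_{\alpha,d}(\tau)=\frac{e^{-\tau/2}\int_0^\infty G(x)G(e^{-\tau}x)\,dx}{\int_0^\infty G(x)^2\,dx}.$$

The second definition applies when $d>\alpha$, which excludes only $d=1$, $\nu\ge1$.

**Theorem 2:** *Let $k$ be a Matérn kernel and let $\mathcal X\subseteq\mathbb R^d$ have non-empty interior. As $\lambda\to1$, we have $p(\lambda)\to0$ and*

$$p(\lambda)=(1-\lambda)^{\theta+o(1)}.$$

*Here $\theta=\theta(A_{\alpha,d})>0$ if $d>\alpha$, and $\theta=0$ otherwise. In particular:*

1. *if $\nu\ge1$ and $d\ge2$, then $\theta$ is the heat equation exponent in dimension $2d-2$;*
2. *if $\nu\ge1$ and $d=2$, or if $\nu=1/2$ and $d=1$, then $\theta=3/16$.*

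The exponent is the same on a small ball as on all of $\mathbb R^d$. For $\nu\ge1$, it grows like $\sqrt d$ by (F3).

### 3.3 Wrong-Signed Eigenvalues

A kernel $Q$ is *conditionally positive definite of order $D\ge1$* if $\sum c_ic_jQ(\mathbf x_i,\mathbf x_j)\ge0$ whenever $\sum c_iP(\mathbf x_i)=0$ for all polynomials $P$ of degree below $D$. Its Gram matrices then have at most $D^d$ negative eigenvalues. Let

$$Z=\sum_{n\ge1}n\rho^n\xi_n.$$

**Theorem 3:** *Let $k$ be a Matérn kernel and let $\mathcal X\subset\mathbb R^d$ be bounded with non-empty interior. For every $\lambda$, almost surely $\operatorname{sgn}(Z)K$ is conditionally positive definite of finite order. Let $D_\lambda$ be the least such order, and $J_\lambda$ the largest number of negative eigenvalues of any Gram matrix of $\operatorname{sgn}(Z)K$. As $\lambda\to1$, in probability,*

$$\frac{\log D_\lambda}{\log N}\to\frac1{2\alpha},\qquad\frac{\log J_\lambda}{\log N}\to\frac d{2\alpha}.$$

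Spectrum clipping therefore has two equally likely outcomes. If $Z>0$, it changes the Gram matrix by rank at most $J_\lambda$. If $Z<0$, it *leaves* a matrix of rank at most $J_\lambda$, however large the dataset. For $\nu=3/2$, we have $J_\lambda=(1-\lambda)^{-d/2+o(1)}$.

## 4 Conclusion

The base kernel decides whether a harmonic Hyper-GP ever produces valid kernels. With a Matérn base it does, at a rate governed by a persistence exponent. On bounded domains, the remaining samples are valid up to a sign and finitely many directions.

These results concern the exact Hyper-GP. We have not analysed the grid and principal component approximations used to implement KFO. For $d=1$ and $\nu\ge1$, we show that $p(\lambda)$ vanishes more slowly than any power of $1-\lambda$, but its precise rate remains open.

## A Appendix

Constants $c,C>0$ may change from line to line. They never depend on $\lambda$, except where $\lambda$ is fixed.

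### A.1 Proof of Proposition 1

One summand of $S_n$ is at least $S_n/n$. By symmetry, the density of $S_n$ satisfies

$$q^{*n}(t)\le n\sup_{t/n\le s\le t}q(s)\le n^{\nu+2}q(t).\tag{1}$$

Integrating against $e^{-tr^2}\succeq0$ gives $k^n\preceq n^{\nu+2}k$. Diagonal entries give $a_{n,m}\ge1/(m+1)$, so $R=1$.

Next, suppose that $h(r^2)\succeq0$ on a ball, with $h$ analytic at zero. Taking $j$ derivatives in each argument along a line shows that

$$(-1)^jh^{(j)}(0)\ge0.\tag{2}$$

For $k=e^{-r^2}$, the relation $k^n\preceq ak_{\le m}$ thus forces $n^j\le a\sum_{i\le m}i^j$ for all $j\ge1$. This is impossible when $n>m$.

For the third kernel, the subordination formula gives

$$k^n=\frac{\beta ne^{\beta n}}{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-\beta^2n^2/(4t)}e^{-t(1+r^2)}dt\preceq ne^{\beta(n-1)}k.$$

Conversely, suppose that $h(r^2)=ak_{\le m}-k^n\succeq0$. The function $h$ is analytic in the unit disc, so Eq. (2) gives $h(-y)\ge0$ for $0<y<1$. Letting $y\to1$ yields $e^{\beta n}\le a\sum_{i\le m}e^{\beta i}$. Hence $R=e^\beta$. ■

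### A.2 Proof of Theorem 1

Suppose that $\rho R<1$. Since $a_{n,m}$ is non-increasing in $m$, some $m$ satisfies $\sum_{n>m}\rho^na_{n,m}<\infty$. Then $W=\sum_{n>m}\rho^na_{n,m}|\xi_n|$ is almost surely finite and independent of $\xi_0,\dots,\xi_m$. As

$$K\succeq\sum_{n\le m}(\rho^n\xi_n-W)k^n,$$

we obtain $p(\lambda)>0$.

Conversely, suppose that $\mathcal E=\{K\succeq0\}$ has probability $p>0$. Put $h_n=\mathbb E[\xi_n\mathbf 1_{\mathcal E}]$. Bessel's inequality gives $\|h\|_{\ell^2}\le1$. Choose $m$ with $\|(h_n)_{n>m}\|\le p^2/4$.

Consider any functional $L(Q)=\sum_{i,j}M_{ij}Q(\mathbf x_i,\mathbf x_j)$, where $M$ is a positive semi-definite matrix. Set $v_n=\rho^nL(k^n)\ge0$. If $v\ne0$, then $L(K)/\|v\|$ is standard normal. It is non-negative on $\mathcal E$, and it lies in $[0,p]$ with probability at most $p/2$. Therefore

$$\frac{p^2}2\|v\|\le\mathbb E[L(K)\mathbf 1_{\mathcal E}]=\langle v,h\rangle\le\Big(\sum_{n\le m}v_n^2\Big)^{1/2}+\frac{p^2}4\|v\|.$$

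With $\delta=p^4/16$, every such functional thus satisfies

$$\sum_{n\le m}v_n^2\ge\delta\sum_{n\ge0}v_n^2.\tag{3}$$

By the Schur product theorem, $Q\mapsto\rho^jL(k^jQ)$ is another such functional. Applying Eq. (3) to it shows that $V_j=\sum_{n\ge j}v_n^2$ satisfies $V_{j+m+1}\le(1-\delta)V_j$. Also $V_0\le\delta^{-1}L(k_{\le m})^2$. Hence

$$\rho^nL(k^n)\le\delta^{-1/2}(1-\delta)^{\lfloor n/(m+1)\rfloor/2}L(k_{\le m}).$$

Neither $m$ nor $\delta$ depends on $L$. It follows that $\rho R\le(1-\delta)^{1/(2m+2)}<1$. ■

### A.3 Proof of Theorem 2

We work in the frequency domain. For $u\ge0$ and $n\ge1$, let

$$f_n(u)=\mathbb E\big[S_n^{-d/2}e^{-u/S_n}\big],\qquad Y(u)=\sum_{n\ge1}\rho^n\xi_nf_n(u).$$

Here $f_1(u)=c(1+u)^{-\nu-d/2}$. Since $S_n\ge T_1$, each derivative of $f_n$ is bounded uniformly in $n$, so $Y$ is smooth. For a finite complex measure $\mu$, Fourier transformation gives

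$$\iint K\,d\mu\,d\bar\mu=\xi_0|\hat\mu(0)|^2+(4\pi)^{-d/2}\int Y(\|\boldsymbol\omega\|^2/4)\,|\hat\mu(\boldsymbol\omega)|^2d\boldsymbol\omega.\tag{4}$$

We write $\phi(s)=s^{-d/2}e^{-1/s}$, with $\phi(0)=0$, so that $u^{d/2}f_n(u)=\mathbb E\phi(S_n/u)$.

Four lemmas support the proof. The first measures the cost of keeping $Y$ positive by the length of a spherical curve, in the spirit of Edelman and Kostlan (1995). Let $w(u)=(\rho^nf_n(u))_{n\ge1}\in\ell^2$, let $\sigma=\|(w/\|w\|)'\|$, and put $\ell(u_1,u_2)=\int_{u_1}^{u_2}\sigma$.

**Lemma 1:** *For $N\ge2$,*

$$\mathcal P(Y\ge0\text{ on }[u_1,u_2])\ge4^{-1-40\ell(u_1,u_2)}.$$

*Moreover, $\ell(0,1)\le C$, and $\ell(u_1,u_2)^2\le C\log(u_2/u_1)\log(Nu_2)$ for $1\le u_1<u_2$.*

**Proof:** Cut the curve into pieces of length at most $1/40$. On each piece, $Y/\|w\|$ starts above $1/2$ with probability greater than $0.3$. By Markov's inequality, its total variation exceeds $1/2$ with probability at most $0.05$. All covariances of $Y$ are non-negative, so Slepian's inequality lets us multiply the resulting bounds of $1/4$.

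On $[0,1]$ we have $\sigma\le\|w'(0)\|/(\rho f_1(1))$. This is bounded because Jensen's inequality gives $|f_n'(0)|\le Cn^{-d/2-1}$.

Finally, let $\psi=\log\|w\|$. Cauchy–Schwarz gives $f_nf_n''\ge(f_n')^2$, so

$$\psi''=\frac{\|w'\|^2+\langle w,w''\rangle}{\|w\|^2}-2(\psi')^2\ge2\Big(\frac{\|w'\|^2}{\|w\|^2}-(\psi')^2\Big)=2\sigma^2.$$

Since $\psi'\le0$, integration by parts yields

$$2\int_0^{u_2}u\sigma^2du\le\psi(0)-\psi(u_2)\le\log\frac{C\sqrt N}{\rho f_1(u_2)}\le C\log(Nu_2).$$

Cauchy–Schwarz with the weight $1/u$ completes the proof. ■

The second lemma controls high frequencies. It quantifies the single-big-jump principle for heavy-tailed sums (see Chover et al., 1973).

**Lemma 2:** *For every $\epsilon>0$ there are $C,c>0$ such that, whenever $U\ge N^{(1+\epsilon)/\alpha}$,*

$$\mathbb E\sup_{u\ge U}\Big|\frac{Y(u)}{f_1(u)}-Z\Big|\le CN^{3/2}U^{-c}.$$

**Proof:** Fix $\alpha/(1+\epsilon)<\beta_0<\beta_1<\beta_2<\alpha$. Choose $\gamma\in(0,1)$ with $\beta_1-\beta_2(1-\gamma)\le-\gamma$. Put $\Delta_n(t)=\mathcal P(S_n>t)-n\mathcal P(T>t)$, so that $|\Delta_n|\le n$. We claim that

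$$|\Delta_n(t)|\le Cnt^{-\nu-\gamma}\qquad(1\le n\le t^{\beta_1}).\tag{5}$$

We may assume that $t$ is large. Since $\mathbb ES_n^{\beta_2}\le n\mathbb ET^{\beta_2}$, Markov's inequality bounds both $\mathcal P(S_n>t^{1-\gamma})$ and $n\mathcal P(T>t)$ by $Ct^{-\gamma}$. Bonferroni's inequality gives $\Delta_n\ge-(n\mathcal P(T>t))^2$, which proves the lower bound.

For the upper bound, fix an integer $j\ge1+\nu/\gamma$. If $S_n>t$, one of the following occurs.

- Some $T_i>t-t^{1-\gamma}$. This has probability at most $n\mathcal P(T>t)+Cnt^{-\nu-\gamma}$.
- Some $T_i>t/(2j)$ while $S_n-T_i>t^{1-\gamma}$. By independence, this has probability at most $Cnt^{-\nu-\gamma}$.
- All $T_i\le t/(2j)$. The walk must then make $j$ successive gains exceeding $t/(2j)$. By the strong Markov property, as in the Hoffmann-Jørgensen inequality, this has probability at most $\mathcal P(S_n>t/(2j))^j\le Ct^{-\nu-\gamma}$.

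This proves Eq. (5).

Now let $\Xi(t)=\sum_{n\ge1}\rho^n\xi_n\Delta_n(t)$ and $t_0=U^{\alpha/((1+\epsilon)\beta_0)}$, so that $N\le t_0^{\beta_0}$. Always $\mathbb E\Xi(t)^2\le CN^3$. For $t\ge t_0$, splitting the sum at $n=t^{\beta_1}$ gives

$$\mathbb E\Xi(t)^2\le CN^3\big(t^{-2\nu-2\gamma}+e^{-t^{\beta_1-\beta_0}/2}\big)\le CN^3t^{-2\nu-2\gamma}.$$

Integration by parts gives $u^{d/2}(Y(u)-Zf_1(u))=\int_0^\infty\Xi(t)\phi'(t/u)\,dt/u$. We have $u^{d/2}f_1(u)\ge cu^{-\nu}$ for $u\ge1$, and $|s\phi'(s)|\le C_Ms^M$ for every $M\ge0$. For $M>\nu$, the supremum in the lemma is therefore at most

$$C\int_{t_0}^\infty|\Xi(t)|t^{\nu-1}dt+C_MU^{\nu-M}\int_0^{t_0}|\Xi(t)|t^{M-1}dt.$$

Its expectation is at most $CN^{3/2}\big(t_0^{-\gamma}+U^\nu(t_0/U)^M\big)$. Since $t_0$ is a power of $U$ with exponent in $(0,1)$, a large $M$ proves the lemma. ■

Next we identify the scaling limit. Let $\Phi(s)=-\log\mathbb Ee^{-sT}$. As $s\to0$, we have $\Phi(s)\sim c_\nu s^\alpha$ if $\nu\ne1$, and $\Phi(s)\sim s\log(1/s)$ if $\nu=1$. For $m\ge1$, define $b(m)=(c_\nu m)^{1/\alpha}$ in the first case and $b(m)=m\log(em)$ in the second. Then $m\Phi(s/b(m))\to s^\alpha$.

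At infinity, $\Phi(s)\sim2\sqrt s$. Thus $\Phi(s)/s^\gamma$, with $\gamma=\min(\alpha,1/2)$, is within constant factors of a non-decreasing function. It follows that $\mathbb Ee^{-sS_n/b(n)}\le e^{-cs^\gamma}$ for $s\ge1$. Integrating against $s^{a-1}ds$ gives $\mathbb ES_n^{-a}\le C_ab(n)^{-a}$ for every $a>0$. Hence

$$\mathbb E\,(b(m)/S_n)^a\le C_a(m/n)^{a/\alpha}\qquad(n\ge m\ge1).\tag{6}$$

To handle bounded domains, fix a real $\eta\in C_c^\infty$ supported inside $\mathcal X$, with $\|\eta\|_2=1$. We use two windows: the *local* window $\chi(\mathbf x)=\int\eta(\mathbf x+\mathbf y)\eta(\mathbf y)d\mathbf y$ and the *global* window $\chi\equiv1$. For $t\ge0$, put $m=e^t$, $u=b(m)$ and $\omega=2\sqrt u$. With $S_0=0$, define

$$\Psi(S,\omega)=(u/\pi)^{d/2}\int e^{-S\|\mathbf x\|^2}\chi(\mathbf x)\cos(\omega x_1)\,d\mathbf x,$$

$$F_n(t)=\mathbb E\Psi(S_n,\omega),\qquad X(t)=e^{-t/2}\sum_{n\ge0}\rho^n\xi_nF_n(t).$$

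For the global window, $\Psi=\phi(S/u)$ and we set $F_0=0$. Then $X(t)=m^{-1/2}u^{d/2}Y(u)$.

For the local window, $X(t)$ is a positive multiple of the quadratic form of $K$ at the measure $\eta(\mathbf x)e^{i\omega x_1}d\mathbf x$. Hence $K\succeq0$ implies $X\ge0$.

**Lemma 3:** *Let $B(x)=\min(1,x^{-d/(2\alpha)})$. For either window, $F_n\ge0$ and $F_n(t)+|F_n'(t)|\le CB(ne^{-t})$. If $t\to\infty$ and $ne^{-t}\to x\in(0,\infty)$, then $F_n(t)\to G(x)$.*

**Proof:** Positive definiteness of $e^{-Sr^2}$ gives $\Psi\ge0$. We claim that

$$\Psi+|\omega\,\partial_\omega\Psi|\le C\min\big(1,(u/S)^{d/2}\big).\tag{7}$$

For the global window, this follows from the formula for $\phi$. For the local window, put $g_0=e^{-S\|\mathbf x\|^2}\chi$ and $g_1=\partial_1(x_1g_0)$. Then $\Psi=c\,\omega^d\hat g_0(\omega\mathbf e_1)$ and $\omega\partial_\omega\hat g_0(\omega\mathbf e_1)=-\hat g_1(\omega\mathbf e_1)$.

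Each $g_i$ is a finite sum of terms $g(\sqrt S\mathbf x)\tilde\chi(\mathbf x)$, with fixed Schwartz functions $g$ and fixed $\tilde\chi\in C_c^\infty$. Therefore

$$\|g_i\|_1\le CS^{-d/2},\qquad\|\partial_1^dg_i\|_1\le C\sum_{j=0}^dS^{j/2}\min(1,S^{-d/2})\le C.$$

These two estimates prove Eq. (7). Since $d\log\omega/dt$ is bounded, Eq. (6) now gives the bound on $F_n$ and $F_n'$.

For the limit, a change of variables and $\chi(0)=1$ give

$$\Psi(su,\omega)=\pi^{-d/2}\int e^{-s\|\mathbf y\|^2}\chi(\mathbf y/\sqrt u)\cos(2y_1)\,d\mathbf y\to\phi(s),$$

boundedly and locally uniformly in $s>0$. Also, $S_n/u$ converges in law to a positive variable $V$ with $\mathbb Ee^{-sV}=e^{-xs^\alpha}$. Hence $F_n(t)\to\mathbb E\phi(V)=G(x)$. ■

**Lemma 4:** *For either window, as $\lambda\to1$, the process $X(\log N+\cdot)$ converges in law, uniformly on compact intervals, to a continuous process that almost surely takes both signs.*

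**Proof:** If $n/N\to x$, then $\rho^n\to e^{-x/2}$. Lemma 3 and dominated convergence show that the covariances converge to those of

$$\tau\mapsto e^{-\tau/2}\int_0^\infty e^{-x/2}G(e^{-\tau}x)\,d\mathcal W_x,$$

where $\mathcal W$ is a Brownian motion. The derivatives have locally bounded variance, which gives tightness.

Normalise the integrands in $L^2(0,\infty)$. If $d>\alpha$, then $G\in L^2$, and their mass concentrates at zero as $\tau\to-\infty$. If $d=\alpha=1$, then $G=\phi$, and their mass escapes to infinity as $\tau\to\infty$. In both cases they tend weakly to zero.

For any $j$, we can therefore select $j$ values of the limit process with arbitrarily small pairwise correlations. The probability that it is everywhere non-negative is thus at most $2^{-j}$, and so is zero. Symmetry handles the other sign. ■

Lemma 4 with the local window proves that $p(\lambda)\to0$. To find the exponent, fix $\epsilon\in(0,1/2)$ and let $I=[\epsilon\log N,(1-\epsilon)\log N]$. We claim that

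$$\mathcal P(X\ge0\text{ on }I)=N^{-(1-2\epsilon)\theta+o(1)},\tag{8}$$

for both windows when $d>\alpha$, and for the global window otherwise.

**Eq. (8) when $d>\alpha$.** In this case $B\in L^2$. If $t$ stays within bounded distance of $I$ and $ne^{-t}$ is bounded, then $\rho^n\to1$. Lemma 3 and dominated convergence give, uniformly over such $t$,

$$\mathbb EX(t)X(t+\tau)\to e^{-\tau/2}\int_0^\infty G(x)G(e^{-\tau}x)\,dx.$$

Lemma 3 also gives $\mathbb EX'(t)^2\le C$. The normalised process therefore converges, along all shifts in $I$, to the stationary process with correlation $A_{\alpha,d}$.

Choose $\gamma\in(0,1/2)$ with $\gamma+d/(2\alpha)>1$. Since $B(y)\le y^{-\gamma}$, for $\tau\ge0$ we have

$$0\le\mathbb EX(t)X(t+\tau)\le Ce^{-\tau/2}\Big(1+\int_0^\infty B(x)B(e^{-\tau}x)\,dx\Big)\le Ce^{-(1/2-\gamma)\tau}.$$

Thus (F2) applies, and (F1) gives $\theta>0$. By Bulinskaya's lemma, $X$ almost surely has no double zero, so strict and non-strict positivity on $I$ have the same probability. This proves Eq. (8).

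**Eq. (8) when $d=\alpha=1$.** Here $\int G^2=\infty$. By Fatou's lemma, $\mathbb EX(t)^2=u\|w(u)\|^2/m\to\infty$ uniformly on $I$. On the other hand, Eq. (6) gives

$$u|f_n'(u)|=u^{-1/2}\,\mathbb E\big[(u/S_n)^{3/2}e^{-u/S_n}\big]\le Cu^{-1/2}\min\big(1,(m/n)^{3/2}\big).$$

Hence $\|uw'(u)\|^2\le Cm/u$, and $u\sigma(u)\to0$ uniformly. The corresponding length $\ell$ is $o(\log N)$, so Lemma 1 proves Eq. (8) with $\theta=0$.

**Upper bound.** If $d>\alpha$, Eq. (8) with the local window gives $p(\lambda)\le N^{-(1-2\epsilon)\theta+o(1)}$. Otherwise $p(\lambda)\le1$ suffices.

**Lower bound.** By Eq. (4), $p(\lambda)\ge\frac12\mathcal P(Y\ge0\text{ on }[0,\infty))$. Split the half-line into five intervals at the points

$$1,\qquad b(N^\epsilon),\qquad b(N^{1-\epsilon}),\qquad N^{(1+\epsilon)/\alpha}.$$

By Slepian's inequality, it suffices to multiply the five probabilities.

- The first is at least $c$, by Lemma 1.
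- The second and fourth are at least $N^{-C\sqrt\epsilon}$ for large $N$, by Lemma 1. Here $C$ does not depend on $\epsilon$.
- The third is given by Eq. (8) with the global window.
- The fifth tends to $1/2$, by Lemma 2 and $\operatorname{Var}Z\sim2N^3$.

Letting $\epsilon\to0$ in the two bounds identifies the exponent.

**Explicit cases.** If $\alpha=1$ and $d\ge2$, then $G=\phi$ and

$$e^{-\tau/2}\int_0^\infty\phi(x)\phi(e^{-\tau}x)\,dx=\Gamma(d-1)\big(2\cosh(\tau/2)\big)^{1-d}.$$

Thus $A_{1,d}(\tau)=\operatorname{sech}^{d-1}(\tau/2)$. If $\alpha=1/2$ and $d=1$, then $G(x)\propto x/(x^2+4)$. The identity

$$\int_0^\infty\frac{x^2\,dx}{(x^2+a^2)(x^2+b^2)}=\frac\pi{2(a+b)}$$

gives $A_{1/2,1}(\tau)=\operatorname{sech}(\tau/2)$. Both stated cases follow from (F3). ■

### A.4 Proof of Theorem 3

Replacing $K$ by $-K$ when necessary, we take $Z>0$. Let $W=|\xi_0|+\sum_{n\ge1}n^{\nu+2}\rho^n|\xi_n|$. By Eq. (1), $|Y|\le Wf_1$. Also $Z\le W$ and $\mathbb EW\le CN^{\nu+3}$. With probability tending to one as $\lambda\to1$, we therefore have

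$$1\le Z\le W\le N^{\nu+4}.\tag{9}$$

**Finiteness and upper bounds.** For fixed $\lambda$, the supremum in Lemma 2 decreases to zero almost surely as $U\to\infty$. Hence there is a finite $\Omega\ge1$ such that $Y\ge Zf_1/2$ on $[\Omega^2/4,\infty)$. As $\lambda\to1$, the same lemma allows $\Omega=2N^{(1+\epsilon)/(2\alpha)}$ with probability tending to one.

Let $\mu$ be a finitely supported signed measure on $\mathcal X$ that annihilates polynomials of degree below $D$. Write $\|\mu\|_k^2=\iint k\,d\mu\,d\mu$. Since $\hat\mu(0)=0$ and the spectral measure of $k$ has mass one, Eq. (4) gives

$$\iint K\,d\mu\,d\mu\ge\frac Z2\|\mu\|_k^2-2W\sup_{\|\boldsymbol\omega\|\le\Omega}|\hat\mu(\boldsymbol\omega)|^2.\tag{10}$$

Fix an integer $j\ge\nu+d/2$ and take $D>j$. The formula for $f_1$ and Cauchy–Schwarz give $|\int g\,d\mu|\le C\|g\|_{H^j}\|\mu\|_k$, where $H^j$ is the Sobolev space.

Fix a smooth cutoff $\zeta$ equal to one on $\mathcal X$ and supported in $\{\|\mathbf x\|\le r_0\}$. Let $g$ be $\zeta$ times the remainder of $e^{-i\boldsymbol\omega\cdot\mathbf x}$ after its Taylor terms of degree below $D$ are removed. Then $\int g\,d\mu=\hat\mu(\boldsymbol\omega)$. For $\|\boldsymbol\omega\|\le\Omega$, the inequality $y^n/n!\le2^{-n}e^{2y}$ yields

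$$\|g\|_{H^j}\le C\sum_{i=0}^j\Omega^i\frac{(r_0\Omega)^{D-i}}{(D-i)!}\le Ce^{C\Omega}2^{-D}.$$

The right side of Eq. (10) is therefore non-negative once $D\ge C(\Omega+\log(W/Z))$. This proves that $D_\lambda$ is finite. With Eq. (9), it also gives

$$J_\lambda^{1/d}\le D_\lambda\le CN^{(1+\epsilon)/(2\alpha)}$$

with probability tending to one.

**Lower bounds.** Fix a small $\epsilon>0$ and apply Lemma 4 with the global window. There are $M,\delta>0$ such that, for $\lambda$ near one, the following holds with probability at least $1-\epsilon$. Within distance $M$ of $\log N$, each of $X$ and $-X$ is below $-\delta$ on some interval of length $\delta$. This event is unaffected by our choice of sign.

On this event, $Y(\|\boldsymbol\omega\|^2/4)\le-N^{-C}$ on a spherical shell containing a ball of radius $cN^{1/(2\alpha)}$. In the concentric ball of half that radius, take grid points $\boldsymbol\omega_1,\dots,\boldsymbol\omega_J$ with spacing $N^\epsilon$. Their number satisfies $J\asymp N^{d/(2\alpha)-d\epsilon}$.

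Let $d\mu_a=\eta(\mathbf x)e^{i\boldsymbol\omega_a\cdot\mathbf x}d\mathbf x$, so that $\hat\mu_a=\hat\eta(\cdot-\boldsymbol\omega_a)$. Consider the Hermitian matrix $Q_{aa'}=\iint K\,d\mu_a\,d\bar\mu_{a'}$. The function $\hat\eta$ decays faster than every power, and Eq. (9) gives $|\xi_0|+|Y|\le CN^{\nu+4}$. The polarised form of Eq. (4) therefore shows that

$$Q_{aa}\le-cN^{-C},\qquad Q_{aa'}=O(N^{-s})\quad\text{for }a\ne a'\text{ and every fixed }s.$$

For large $N$, the matrix $Q$ is negative definite by diagonal dominance. It remains so when the $\mu_a$ are replaced by sufficiently fine Riemann sums. Some Gram matrix of $K$ on $\mathcal X$ thus has at least $J$ negative eigenvalues.

Hence $D_\lambda^d\ge J_\lambda\ge cN^{d/(2\alpha)-d\epsilon}$ with probability at least $1-\epsilon-o(1)$. Since $\epsilon$ is arbitrary, both limits follow. ■
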